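\documentclass[11pt]{amsart}
\usepackage{times,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title[Almost Disjunct Matrices with Fewest Tests]{Construction of Type-2 Almost Disjunct Matrices with Asymptotically Fewest Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
A binary matrix with $N$ columns is \emph{type-2 $(t,\epsilon)$-disjunct} if, with probability at least $1-\epsilon$, none of $t+1$ distinct random columns is covered by the union of the others. The rows serve as the tests of a non-adaptive group testing scheme. Mazumdar constructed such matrices for $\epsilon\ge e^{-O(t)}$, with $t^{3/2}\sqrt{\log(t/\epsilon)}\,\log N$ rows up to a logarithmic factor.

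We determine the minimum number of rows, including the leading constant. If $t\to\infty$, $N>t$, $\epsilon\le1/2$ and $\ln(1/\epsilon)=o(t\ln N/\ln t)$, the minimum is
$$(1+o(1))\min\Big\{N,\ \frac{t\ln(t/\epsilon)}{(\ln2)^2}\Big\},$$
and a deterministic algorithm attains it in time polynomial in $N$. The formula becomes false if $o$ is replaced by $O$ in the hypothesis.

The main tool for the lower bound is a sharp count of covering $(t+1)$-tuples of distinct columns. It applies as soon as $\ln N$ exceeds the D'yachkov--Rykov bound for disjunct matrices by a large constant factor. If in addition $\epsilon=N^{-\omega(1)}$, the same formula holds for type-1 almost disjunct matrices, and for arbitrary non-adaptive schemes that identify random defective sets of sizes $t$ and $t+1$.
\end{abstract}
\maketitle

\section{Introduction}

In group testing one looks for a small number $t$ of defective items among $N$. A test is applied to a group of items, and it is positive when the group contains a defective. A non-adaptive scheme with $M$ tests is described by an $M\times N$ binary matrix, and its outcome is the union of the defective columns. The simplest decoder returns all columns covered by this union. It never errs if the matrix is $t$-disjunct, that is, if no column is covered by $t$ others.

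Disjunct matrices are expensive. They need $\Omega(\min\{N,t^2\log N/\log t\})$ rows \cite{DR,Fur}. Kautz and Singleton \cite{KS} built them from Reed--Solomon codes. Porat and Rothschild \cite{PR} gave a construction with $O(t^2\log N)$ rows that is \emph{explicit}, meaning deterministic and polynomial time in $N$.

Far fewer rows suffice if an $\epsilon$ fraction of the defective sets may be lost. Mazumdar \cite{M11} studied two such relaxations, called type-1 and type-2 $(t,\epsilon)$-disjunct matrices (see Section~\ref{sec:def}). The main theorem of \cite{M11} gives, for a constant $a>1$ and $\epsilon>2(t+1)e^{-at}$, an explicit type-2 matrix with
\begin{equation}\label{eq:source}
M=O\Big(t^{3/2}\ln N\,\frac{\sqrt{\ln\frac{2(t+1)}{\epsilon}}}{\ln t-\ln\ln\frac{2(t+1)}{\epsilon}+\ln(4a)}\Big).
\end{equation}

Later constructions have mostly treated type 1. Mazumdar \cite{M16} obtained $O(t\frac{\ln N}{\ln t}\ln\frac N\epsilon)$ rows, and Barg and Mazumdar \cite{BM} related almost disjunctness to the dual distance of a code. Inan, Kairouz, Wootters and \"Ozg\"ur \cite{IKWO} showed that the Kautz--Singleton matrix has vanishing error with $O(t\log N)$ rows if $t=\Omega(\log^2N)$; see also \cite{IO}. Tran and Scarlett \cite{TS} recently sharpened this to $(1+o(1))t\ln N/(\ln2)^2$, for the same $t$ and for $N$ a power of the alphabet size. This is the constant achieved by random constant weight matrices \cite{DVPS,JAS}.

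The constant $(\ln2)^2$ also occurs in lower bounds. They are proved by making the items defective independently and applying Harris' inequality \cite{MT,Ald,CGHL,BPS}. Bay, Price and Scarlett \cite{BPS} end by asking how the number of tests grows when the error must vanish at a prescribed rate. The method has a limit here. Passing from independent defectives to $t$ defectives costs an additive error that is at best $e^{-O(t)}$, whereas the zero-error problem is reached only near $\epsilon=N^{-t}$.

A related question of Alon, Gilboa and Gueron \cite{AGG} concerns the probability that a random subset of $[M]$ is covered by $t$ independent copies. Hunter, Milojevi\'c, Sudakov and Tomon \cite{HMST} proved a lower bound of the form $2^{-M/t-O(1)}$. Bounds for independent copies give no information about matrices with $\epsilon\ll t/N$, because drawing the same column twice already produces a cover with probability of order $t/N$.

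\subsection{Results}
Throughout the paper,
$$\lambda=(\ln2)^2 .$$

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Suppose that
\begin{equation}\label{eq:range}
N>t\ge C,\qquad 0<\epsilon\le\frac12,\qquad \ln\frac1\epsilon\le\frac{t\ln N}{C\ln t}.
\end{equation}
\begin{enumerate}
\item[(a)] One can explicitly construct a type-2 $(t,\epsilon)$-disjunct matrix with $N$ columns and at most $(1+\delta)\min\{N,\,t\ln(t/\epsilon)/\lambda\}$ rows. The same holds for type 1, with $\ln(N/\epsilon)$ in place of $\ln(t/\epsilon)$.
\item[(b)] Every type-2 $(t,\epsilon)$-disjunct matrix with $N$ columns has at least $(1-\delta)\min\{N,\,t\ln(t/\epsilon)/\lambda\}$ rows.
\end{enumerate}
\end{theorem}

Thus the number of rows in \eqref{eq:source} can be replaced by one that does not grow with $N$, and in the range \eqref{eq:range} the new number is asymptotically best possible. Outside this range the construction still gives $O(t\ln(t/\epsilon))$ rows, for every $0<\epsilon\le1/2$ (Proposition~\ref{prop:all}).

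For small errors, neither the type of the matrix nor the choice of decoder matters.

\begin{corollary}\label{cor:any}
For every $\delta\in(0,1)$ there is $C$ such that, if \eqref{eq:range} holds and $\epsilon\le N^{-C}$, the following two numbers are within a factor $1\pm\delta$ of $\min\{N,\,t\ln(1/\epsilon)/\lambda\}$:
\begin{enumerate}
\item[(i)] the fewest rows of a type-1 $(t,\epsilon)$-disjunct matrix with $N$ columns;
\item[(ii)] the fewest tests of a non-adaptive scheme on $N$ items, with any decoder, that errs with probability at most $\epsilon$ both on a uniform $t$-set and on a uniform $(t+1)$-set of defectives.
\end{enumerate}
The upper bounds are explicit.
\end{corollary}

This answers the question of \cite{BPS} in that range, for schemes as in (ii). Two limitations should be noted. For larger $\epsilon$ we do not prove that the type-1 constant is optimal. Also, our matrices are explicit in the sense of \cite{PR,M11}, while those of \cite{IKWO,TS} are strongly explicit.

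Section~\ref{sec:def} gives the definitions and states a lower bound and an upper bound on the probability of a cover. These are proved in Sections~\ref{sec:cover} and~\ref{sec:code}. Section~\ref{sec:con} contains the construction and the proof of Theorem~\ref{thm:main}. The longer auxiliary proofs are in the appendices.

\section{Disjunct Matrices}\label{sec:def}

\subsection{Almost disjunct matrices}
We identify a column with its support in $[M]$. Columns in different positions count as distinct, even if their supports agree. A column is \emph{covered} by a set of columns if it lies in their union. The following definitions are those of \cite{M11}; the first goes back to \cite{MRY}.

\begin{definition}
A matrix is type-1 $(t,\epsilon)$-disjunct if a uniform $t$-set of columns covers some column outside the set with probability at most $\epsilon$.
\end{definition}

\begin{definition}
A set of columns is bad if one of its members is covered by the others. A matrix is type-2 $(t,\epsilon)$-disjunct if a uniform $(t+1)$-set of columns is bad with probability at most $\epsilon$.
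\end{definition}

A $(t+1)$-set fails to be bad exactly when it contains a $(t+1)\times(t+1)$ permutation submatrix. Supersets of bad sets are bad.

Let $\pi_t(x)$ be the probability that $t$ distinct uniform columns other than $x$ cover $x$, and let $\pi_t$ be its average over $x$. Then
\begin{equation}\label{eq:pi}
\pi_t\le\Pr(\text{type-2 failure})\le(t+1)\pi_t,\qquad
\pi_t\le\Pr(\text{type-1 failure})\le N\pi_t .
\end{equation}
For a vector $v$ and a set $T$ we write $v^T=\prod_{a\in T}v_a$. The Euclidean norm is $\|\cdot\|$.

\subsection{Lower bounds}
The constant $\lambda$ enters through the elementary inequality
\begin{equation}\label{eq:lambda}
-u\ln(1-e^{-u})\le\lambda\qquad(u>0),
\end{equation}
which is an equality at $u=\ln2$. As long as $\epsilon\ge e^{-o(t)}$, independent defectives can be used.

\begin{proposition}\label{prop:harris}
Let $t\to\infty$, $N>t$, $\epsilon\le1/2$ and $\ln(1/\epsilon)=o(t)$. Every $M\times N$ type-2 $(t,\epsilon)$-disjunct matrix satisfies $M\ge(1-o(1))\min\{N,\,t\ln(t/\epsilon)/\lambda\}$.
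\end{proposition}

The proof is in Appendix~\ref{app:harris}. For constant $\epsilon$ the statement is close to the bounds on disguised items in \cite{CGHL,BPS}. For smaller errors we need the next theorem, which is our main technical result.

\begin{theorem}\label{thm:cover}
For every $\delta>0$ there is $C$ with the following property. Consider an $M\times N$ binary matrix, let $t\ge C$, and put $\nu=\lceil M/t^2\rceil$. If $\ln N\ge C\nu\ln t$, then
$$\pi_t\ge\exp(-\lambda M/t-\delta\nu t).$$
\end{theorem}

\emph{Remark:} The bound of \cite{DR,Fur} says that $\pi_t>0$ when $\ln N\ge C\nu\ln t$. So the order of magnitude in the hypothesis cannot be lowered without improving that bound.

\subsection{$(t,\epsilon)$-disjunct matrices from constant weight codes}
The criterion of \cite{M11} uses the minimum and the average distance of a code. We use two other properties. The first is a one-sided form of the design condition in \cite{BM}. The second is an exponential moment of the intersection sizes, as in the weak designs of \cite{RRV}.

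\begin{theorem}\label{thm:code}
Let $x$ be a column of weight $w$ in a matrix with $N>t$ columns. Suppose that $\ell\ge1$ is an integer, $\rho\in(0,1)$, $z,B>0$, and:
\begin{enumerate}
\item[(i)] each $T\subseteq x$ with $1\le|T|\le\ell$ lies in at most $(N-t)\rho^{|T|}$ other columns;
\item[(ii)] $\sum_{y\ne x}(1+z)^{|x\cap y|}\le(N-t)B$.
\end{enumerate}
Then for every $\eta\in(0,1)$ with $\eta z\ge1$,
$$\pi_t(x)\le\big(\eta+1-(1-\rho)^t\big)^w\exp\big(tB(\eta z)^{-\ell-1}\big).$$
\end{theorem}

\section{Proof of Theorem \ref{thm:cover}}\label{sec:cover}

We cover a column in stages. First we remove any part of it that random columns hit in large pieces with good probability. What is left meets a random column in a number of points with a light tail. The key lemma says that this number then has exponential moments almost as large as those of a Poisson variable. A product potential turns that fact into the constant $\lambda$.

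It is enough to prove the bound with $O(\delta)$ in place of $\delta$, with an absolute implied constant. Assume $\delta\le1/10$, and put
$$w=\nu t,\quad s=\lfloor\delta t\rfloor,\quad B=\delta^{-3},\quad\alpha=\delta^4,\quad p=(\delta^5/10)^3,\quad c=1/p .$$
Given a column $x$, let $y$ be a uniformly random column, replaced by $\emptyset$ if $x$ itself is drawn. For $U\subseteq x$, let $f_n(x,U)$ be the probability that $n$ independent copies of $y$ cover $U$. The distinct columns drawn can be extended to a uniform $n$-set of columns other than $x$. So $f_n$ is a lower bound for the corresponding probability without replacement.

The first lemma covers a set at a constant cost per point.

\begin{lemma}\label{lem:clean}
Let $t$ and $\ln N/(\nu\ln t)$ be sufficiently large in terms of $\delta$. For all but a $\delta^2$ fraction of the columns $x$,
$$f_s(x,U)\ge p^{|U|}e^{-4\delta w}\qquad\text{for every }U\subseteq x\text{ with }|U|\le Bw .$$
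\end{lemma}

The proof is in Appendix~\ref{app:clean}. The second lemma is the Poisson comparison.

\begin{lemma}\label{lem:poisson}
For all $\alpha,\eta\in(0,1)$ and $c\ge1$ there are positive integers $K,C$ with the following property. Let $\nu\ge1$ be an integer, $t\ge C$, $M\le\nu t^2$ and $\ln N\ge C\nu\ln t$. Let $U$ be a random subset of $[M]$ on a finite probability space. Suppose that an independent copy $U'$ satisfies
\begin{equation}\label{eq:tail}
\Pr(|U\cap U'|\ge g)\le e^{-\alpha g}+1/N\qquad\text{for all real }g\ge\nu/\alpha .
\end{equation}
Put $r_a=\Pr(a\in U)$, $\hat r_a=\min\{r_a,c/t\}$, $\mu(T)=\Pr(T\subseteq U)$ and
$$W(v)=\sum_{|T|\le K\nu}\mu(T)v^T .$$
Then every random vector $\theta$ on the same space with $0\le\theta\le c\one_U$ satisfies
$$\E\ln W(\theta)\ge\E\ip\theta{\hat r}-\eta\nu .$$
\end{lemma}

The proof is in Appendix~\ref{app:poisson}. We will also use the truncated exponential $e_\ell(z)=\sum_{j\le\ell}z^j/j!$. For $v\ge0$, $z\ge0$ and $0<\beta\le1$,
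\begin{equation}\label{eq:el}
\sum_{|T|\le\ell}v^T\le e_\ell(\|v\|_1),\qquad e_\ell(z)\le\beta^{-\ell}e^{\beta z}.
\end{equation}
Taking $\beta=t^{-2}$ shows that for $\ell\ge\nu$ there are at most $e_\ell(M)\le t^{3\ell}$ subsets of $[M]$ of size at most $\ell$.

\medskip
\emph{Step 1: reducing the weights.}
Reveal $s$ of the $t$ covering columns, and let $Y$ be their union. Among $s+1$ columns, each row is private to at most one. By symmetry, a further random column $x$ has $\E|x\setminus Y|\le M/(s+1)\le w/\delta$. With probability at least $1/2$, the average of $|x\setminus Y|$ over the remaining columns is therefore at most $2w/\delta$.

Fix such an outcome. Delete the revealed columns and remove $Y$ from all others. We keep the letter $N$ for the new number of columns, which is at least half the old one. It suffices to bound $\E_xf_{t-s}(x,x)$ in the new matrix.

Call $x$ \emph{good} if $|x|\le Bw$ and the conclusion of Lemma~\ref{lem:clean} holds for $x$. At most a $3\delta^2$ fraction of the columns are not good.

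\medskip
\emph{Step 2: removing the part that is cheap to cover.}
Take a uniform column $x$ and set $U=x$. As long as there is a real $g\ge\nu/\alpha$ with
$$\Pr_y(|y\cap U|\ge g)\ge e^{-\alpha g},$$
choose such a $g$ by a fixed rule, draw $y$ conditioned on $|y\cap U|\ge g$, and replace $U$ by $U\setminus y$. Each such move satisfies
$$f_n(x,U)\ge\E\big[e^{-\alpha|y\cap U|}f_{n-1}(x,U\setminus y)\big],$$
where the expectation is over the conditioned $y$.

From now on $\omega=(x,U)$ denotes the final pair. For good $x$ there are at most $Bw\alpha/\nu=\delta t$ moves, and $\alpha|x|\le\delta w$. Hence
\begin{equation}\label{eq:step2}
f_{t-s}(x,x)\ge e^{-\delta w}\,\E[f_{t-2s}(x,U)\mid x]\qquad(x\text{ good}).
\end{equation}
An independent copy $(x',U')$ has $U'\subseteq x'$, and $x'$ is the column $x$ with probability $1/N$. The stopping rule therefore gives \eqref{eq:tail}.

\medskip
\emph{Step 3: the product potential.}
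Use the notation of Lemma~\ref{lem:poisson} with $\eta=\delta$, and put $\ell=K\nu$. Define
$$D(\omega)=\max_{0\le\theta\le c\one_U}\big(\ip\theta{\hat r}-\ln W(\theta)\big)\ge0 .$$
Applying the lemma to a maximizer gives $\E D\le\delta\nu$.

Fix $\omega$. We have $\Pr_y(T\subseteq y)\ge\mu(T)-1/N$ and $W\ge1$. So for $0\le\theta\le c\one_U$ and large $C$,
\begin{equation}\label{eq:mgf}
\E_y\prod_{a\in y}(1+\theta_a)\ge W(\theta)-\frac{c^\ell t^{3\ell}}N\ge\Big(1-\frac1t\Big)e^{\ip\theta{\hat r}-D(\omega)} .
\end{equation}

Let $p_{a,j}=1-(1-p)(1-\hat r_a)^j$ and $\Phi_j(V)=\prod_{a\in V}p_{a,j}$. For $V\subseteq U$, apply \eqref{eq:mgf} with $\theta_a=1/p_{a,j}-1$ on $V$ and $\theta_a=0$ elsewhere. Since $p_{a,j}(1+\theta_a\hat r_a)=p_{a,j+1}$ on $V$, we get
$$\E_y\Phi_j(V\setminus y)\ge(1-1/t)e^{-D(\omega)}\Phi_{j+1}(V).$$
Iterate this $n=t-3s$ times, and use $p_{a,n}\ge1-e^{-n\hat r_a}$. The result is
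\begin{equation}\label{eq:step3}
\E\,p^{|U\setminus(y_1\cup\dots\cup y_n)|}\ge\tfrac14e^{-G(\omega)},\qquad
G(\omega)=tD(\omega)-\sum_{a\in U}\ln(1-e^{-n\hat r_a}).
\end{equation}

\medskip
\emph{Step 4: averaging.}
By \eqref{eq:lambda}, each row with $\hat r_a=r_a$ contributes at most $\lambda/n$ to $\E G$. The other rows contribute at most $2e^{-c/2}\E|U|\le2\delta w$ in total. Thus
$$\E G\le G_0:=\lambda M/n+3\delta w=\lambda M/t+O(\delta w).$$
By Markov's inequality, $G\le(1+\delta)G_0$ with probability at least $\delta/2$. With probability at least $\delta/2-3\delta^2\ge\delta/5$, the column $x$ is good as well. For such $\omega$, Lemma~\ref{lem:clean} and \eqref{eq:step3} give
$$f_{t-2s}(x,U)\ge\tfrac14\exp\big(-4\delta w-(1+\delta)G_0\big).$$
Together with \eqref{eq:step2} and Step 1, this yields
$$\pi_t\ge\frac\delta{40}\exp\big(-5\delta w-(1+\delta)G_0\big)\ge\exp\big(-\lambda M/t-O(\delta w)\big)$$
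for large $t$. \qed

\section{Proof of Theorem \ref{thm:code}}\label{sec:code}

The same potential works in the opposite direction. Put $p_j=1-(1-\eta)(1-\rho)^j$ and $\kappa=B(\eta z)^{-\ell-1}$.

Draw the $t$ columns one at a time. At each draw, the next column $y$ is uniform among at least $N-t$ columns other than $x$. Let $V\subseteq x$ be the part that is still uncovered, and let $\theta=1/p_j-1$. Then $\theta\le1/\eta$, so $\theta^{|T|}\le(\eta z)^{-\ell-1}z^{|T|}$ whenever $|T|>\ell$. Using (i) for small sets and (ii) for large ones, we obtain
\begin{align*}
\E_y\,p_j^{|V\setminus y|}&=p_j^{|V|}\sum_{T\subseteq V}\theta^{|T|}\Pr(T\subseteq y)\\
&\le p_j^{|V|}\big((1+\theta\rho)^{|V|}+\kappa\big)\le(1+\kappa)\,p_{j+1}^{|V|}.
\end{align*}
After the last draw, the indicator of $V=\emptyset$ is at most $p_0^{|V|}$. Working backwards through the draws gives $\pi_t(x)\le(1+\kappa)^tp_t^w$. Finally, $p_t\le\eta+1-(1-\rho)^t$. \qed

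\section{Construction}\label{sec:con}

As in \cite{KS,PR,M11}, a word $u\in\F_q^w$ is turned into the column $\{(i,u_i):i\in[w]\}$ of a matrix with $qw$ rows. Two columns then meet in as many rows as there are coordinates where the words agree.

\subsection{$q$-ary code construction}
We use conditional expectations, as Porat and Rothschild do. At the same time we keep every $\ell$ coordinates linearly independent, as in Varshamov's greedy argument.

\begin{lemma}\label{lem:greedy}
Let $q\ge7$ be prime, let $\ell,w$ be positive integers, and let $z>0$ be rational. Put $h=3\ell-2$. Suppose that $q^h<N$, and that $w\le\ell q$ or $\ell=1$. In time polynomial in $N$, $w$ and the bit length of $z$, one can construct a $qw\times N$ matrix in which every column $x$ has weight $w$ and satisfies:
\begin{enumerate}
\item[(i)] each $T\subseteq x$ with $|T|\le\ell$ lies in at most $(N+q^h)q^{-|T|}$ columns;
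\item[(ii)] $\sum_{y\ne x}\big((1+z)^{|x\cap y|}-1\big)\le3N\big((1+2z/q)^w-1\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q^{k-1}<N\le q^k$. The messages are the base-$q$ digit vectors of $0,\dots,N-1$, viewed in $\F_q^k$. Let $\Delta$ be the set of their nonzero differences. If $a\ge1$ is the largest leading digit, then $|\Delta|\le(2a+1)q^{k-1}\le3N$.

The code is given by linear forms $g_1,\dots,g_w$ on $\F_q^k$, chosen in order. Restrict all forms to the $h$ lowest digits. Call a form \emph{admissible} if its restriction is not a linear combination of at most $\ell-1$ earlier restrictions. The fraction of inadmissible forms is at most
$$q^{-h}\sum_{j<\ell}\binom wjq^j\le q^{2\ell-2-h}e^\ell=(e/q)^\ell\le\tfrac12 .$$
So a uniform admissible form vanishes on a given $v\in\Delta$ with probability at most $2/q$. It follows that some admissible choice of $g_i$ multiplies
$$\sum_{v\in\Delta}(1+z)^{\#\{j\le i\,:\,g_j(v)=0\}}$$
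by at most $1+2z/q$. After $w$ steps this sum is at most $|\Delta|(1+2z/q)^w$. Subtracting $1$ from each term gives (ii).

The messages lie in $\lceil N/q^h\rceil$ cosets of the space of the $h$ lowest digits. On each coset, any $\ell$ of the forms are jointly uniform. This gives (i).

Each step examines at most $qN$ forms. To test admissibility, keep a table that records, for each vector of $\F_q^h$, the fewest earlier restrictions needed to express it. Updating the table takes polynomial time.
\end{proof}

The simplest choice of parameters already removes the lower limit on $\epsilon$ in \eqref{eq:source}.

\begin{proposition}\label{prop:all}
For all $N>t\ge1$ and $0<\epsilon\le1/2$, one can explicitly construct a type-2 $(t,\epsilon)$-disjunct matrix with $O(t\ln(t/\epsilon))$ rows, and a type-1 matrix with $O(t\ln(N/\epsilon))$ rows.
\end{proposition}

\begin{proof}
Take a prime $q\in[24t,48t]$, $\ell=z=1$ and $w=\lceil6\ln((t+1)/\epsilon)\rceil$. If $qw\ge N$, use the identity matrix. Otherwise apply Lemma~\ref{lem:greedy}. Whatever the earlier draws were, the next column $y$ satisfies
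$$\E\,2^{|x\cap y|}\le1+6\big((1+2/q)^w-1\big)\le e^{12w/q}.$$
A cover requires the $t$ intersection sizes to sum to at least $w$. Hence $\pi_t(x)\le2^{-w}e^{w/2}\le e^{-w/6}$, and \eqref{eq:pi} applies. For type 1, replace $t+1$ by $N$ in the definition of $w$.
\end{proof}

\subsection{The minimum number of tests}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta$. It suffices to prove the bounds for all late terms of an arbitrary sequence of parameters with $t\to\infty$ and $\ln(1/\epsilon)=o(t\ln N/\ln t)$.

(a) Let $q$ be the least prime above $t/\ln2$, so that $q=(1+o(1))t/\ln2$. Let
$$w=\lceil(1+\delta/2)\log_2((t+1)/\epsilon)\rceil .$$
For type 1, replace $t+1$ by $N$. In both cases $w=o(t\ln N/\ln t)$. If $qw\ge N$, use the identity matrix. We may therefore assume $qw<N$, and then $N/q\to\infty$.

Apply Lemma~\ref{lem:greedy} with
$$\ell=\max\{1,\lfloor\tfrac14\log_qN\rfloor\},\qquad z=\ell q/w .$$
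Here $z\to\infty$, because $\ell\ge\frac18\log_qN$. Also $q^h\le\max\{q,N^{3/4}\}=o(N)$. Every column then satisfies the hypotheses of Theorem~\ref{thm:code} with
$$\rho=\frac{N+q^h}{(N-t)q}=\frac{\ln2+o(1)}t,\qquad B=4e^{2\ell}.$$
Take $\eta=z^{-1/4}$. Since $t\le q\le wz$,
$$tB(\eta z)^{-\ell-1}=4e^2tz^{-3/2}\big(e^2z^{-3/4}\big)^{\ell-1}\le4e^2wz^{-1/2}=o(w).$$
Therefore $\pi_t(x)\le(1/2+o(1))^w$. This is at most $\epsilon/(t+1)$, or at most $\epsilon/N$ for type 1. By \eqref{eq:pi} the matrix is $(t,\epsilon)$-disjunct. In all cases we have used $\min\{N,qw\}$ rows, as required.

(b) Put $\Lambda=\ln(t/\epsilon)$. Passing to a subsequence, we may assume that $\Lambda=o(t)$ or $\Lambda=\Omega(t)$. The first case is Proposition~\ref{prop:harris}.

In the second case, suppose $M\le(1-\delta)t\Lambda/\lambda$. Then $\nu=\lceil M/t^2\rceil=O(\Lambda/t)$, so $\nu\ln t=o(\ln N)$. Theorem~\ref{thm:cover} applies with an arbitrarily small error parameter and gives
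$$\epsilon\ge\pi_t\ge e^{-(1-\delta+o(1))\Lambda}.$$
But $\epsilon=te^{-\Lambda}=e^{-(1-o(1))\Lambda}$, a contradiction.
\end{proof}

\emph{Remark:} The last condition in \eqref{eq:range} has the right order for $N=t^3$. Evaluate polynomials of degree at most two at $2t+1$ points of a prime field of size $(2+o(1))t$. This gives a $t$-disjunct matrix with $(4+o(1))t^2$ rows \cite{KS}. At $\ln(1/\epsilon)=t\ln N/\ln t=3t$, the formula of Theorem~\ref{thm:main} would predict more than $6t^2$ rows.

\begin{proof}[Proof of Corollary~\ref{cor:any}]
For the upper bounds, use the type-1 construction with $t+1$ in place of $t$. It has $\pi_t\le\pi_{t+1}\le\epsilon/N$, and $\ln(N/\epsilon)\le(1+1/C)\ln(1/\epsilon)$.

If a $t$-set $S$ covers $x\notin S$, then $S$ and $S\cup\{x\}$ give the same outcome, and any decoder errs on one of them. So $\pi_t\le2\epsilon$ in case (ii). In case (i), $\pi_t\le\epsilon$ by \eqref{eq:pi}. In both cases the matrix is type-2 $(t,2(t+1)\epsilon)$-disjunct. Now apply Theorem~\ref{thm:main}(b) with a smaller $\delta$.
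\end{proof}

\section{Conclusion}

For large $t$, the fewest rows of a type-2 almost disjunct matrix is now known asymptotically, and is attained explicitly. This holds from constant error until the number of rows approaches the order $t^2\ln N/\ln t$ of the zero-error lower bound.

Three questions remain. One is the behavior beyond the range \eqref{eq:range}, which includes the classical logarithmic gap for disjunct matrices. Another is whether $t\ln N/\lambda$ is optimal for type-1 matrices at constant error. The third is whether strongly explicit matrices can attain Theorem~\ref{thm:main}(a) throughout its range.

\appendix
\section{Proof of Lemma \ref{lem:clean}}\label{app:clean}

Put $j=\lceil4B\nu/\delta\rceil$. Then $Bw/j+1\le s$ and $Mj\le5Bw^2/\delta$.

\emph{Small sets.} This is the own-subset argument for cover-free families; see \cite{Fur}. Discard every column containing a set of size less than $j$ that lies in at most $\delta^2t^{-3j}N/2$ columns. At most $\delta^2N/2$ columns are discarded. For the others, every subset $U$ with $|U|<j$ satisfies
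\begin{equation}\label{eq:small}
f_1(x,U)\ge\delta^2t^{-3j}/2-1/N\ge e^{-\delta w}.
\end{equation}

\emph{Larger sets.} For each $m\in\{j,2j,4j,\dots\}$ with $m\le\min\{Bw,M\}$, put $\sigma_m=\delta^2m/(4Bw)$. Then $\sigma_m\ge\delta/t$ and $\sum_m\sigma_m\le\delta^2/2$. Let $X_m$ be the set of columns $x$ that contain an $m$-set $U_x$ with
\begin{equation}\label{eq:exc}
\E_y\binom{|y\cap U_x|}j<\frac{\sigma_m}2\binom mj^2\Big/\binom Mj .
\end{equation}
Cauchy--Schwarz over the $j$-subsets of $[M]$ gives
$$\sum_{x,x'\in X_m}\binom{|U_x\cap U_{x'}|}j\ge|X_m|^2\binom mj^2\Big/\binom Mj .$$
Suppose $|X_m|\ge\sigma_mN$. Then for some $x\in X_m$ the left side of \eqref{eq:exc} is at least $\sigma_m\binom mj^2/\binom Mj-\binom mj/N$. This contradicts \eqref{eq:exc}, since $N\ge2\binom Mj/\sigma_m$. So discarding all the sets $X_m$ costs at most $\delta^2N/2$ further columns.

Let $x$ be a remaining column, and let $U\subseteq x$ have size $u\in[j,Bw]$. Choose $m$ with $m\le u<2m$, and put $z(u)=(10Bw/(\delta u))^3$. Since \eqref{eq:exc} fails for an $m$-subset of $U$,
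$$\E_y\binom{|y\cap U|}j\ge\Big(\frac{\sigma_mm^2}{2eMj}\Big)^j\ge(z(u)-1)^{-j}.$$
The left side equals $\sum_{g\ge j}\binom{g-1}{j-1}\Pr(|y\cap U|\ge g)$. The right side equals $\sum_{g\ge j}\binom{g-1}{j-1}z(u)^{-g}$. Hence some $g\in[j,u]$ satisfies
$$\Pr(|y\cap U|\ge g)\ge z(u)^{-g}\ge\prod_{v=u-g+1}^uz(v)^{-1}.$$
Induction on $u$, starting from \eqref{eq:small}, now gives
$$f_{\lfloor u/j\rfloor+1}(x,U)\ge e^{-\delta w}\prod_{v=1}^uz(v)^{-1}
=e^{-\delta w}\Big(u!\Big(\frac\delta{10Bw}\Big)^u\Big)^3 .$$
Since $u!\ge(\delta w)^ue^{-\delta w}$, this is at least $p^ue^{-4\delta w}$. \qed

\section{Proof of Lemma \ref{lem:poisson}}\label{app:poisson}

For a vector with tiny entries, the lemma follows from Jensen's inequality. We replace $\theta$ by such a vector and show that $\ln W$ increases very little. The replacement is in the spirit of dense model theorems \cite{GT,RTTV}, and it is found by conditioning with an entropy increment, as in \cite{RT}. The test functions that arise here are unbounded. To handle them we average models taken at many scales.

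We prove the lemma with $7\eta$ in place of $\eta$. Let $K=\lceil18c^2/(\alpha^2\eta)\rceil$ and $\ell=K\nu$. Further integer constants $J$, $R$ and $C$ are chosen large, in this order. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha,\eta,c$. Those in $O_J(\cdot)$ may also depend on $J$.

\subsection{Moments}
Put $I=|U\cap U'|$. Let $\xi=(\nu+\zeta)/\alpha$, where $\zeta$ is exponential with mean $1$. By \eqref{eq:tail}, every nondecreasing $F\ge0$ satisfies
\begin{equation}\label{eq:mom}
\E F(I)\le\E F(\xi)+F(M)/N .
\end{equation}
In particular, using \eqref{eq:el} with $\beta=\alpha/4$,
\begin{equation}\label{eq:mom2}
\E I^2\le6\nu^2/\alpha^2,\qquad\E\,e_\ell(I)^2\le e^{O(\nu)} .
\end{equation}
Since $\|r\|^2=\E I$, we also have $\E|U|\le\sqrt M\,\|r\|=O(\nu t)$.

We will enlarge the probability space finitely many times. Call a nonnegative random vector \emph{dominated} if it is at most a fixed convex combination of conditional expectations of $\one_U$. Let $u,v$ be dominated, and let primes denote an independent copy of the whole space. Jensen's inequality gives
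\begin{equation}\label{eq:dom}
\E F(\ip u{v'})\le\E F(I)\qquad\text{for nondecreasing convex }F .
\end{equation}

For $v\ge0$, let $\gamma_v(T)=\mu(T)v^T/W(v)$. This is a probability distribution on the sets of size at most $\ell$. Define the vector $m_T$ by $m_T(a)=\mu(T\cup\{a\})/\mu(T)$ if $|T|<\ell$, $\mu(T)>0$ and $a\notin T$, and by $m_T(a)=0$ otherwise. Then
\begin{equation}\label{eq:grad}
\nabla\ln W(v)=\sum_T\gamma_v(T)\,m_T .
\end{equation}

\begin{lemma}\label{lem:one}
We have $\sum_{|T|\le\ell}\mu(T)^2\le e^{O(\nu)}$. Moreover, there is $A=O(1)$ with the following property. If $u$ and $v/c$ are dominated, and $T$ is drawn from $\gamma_v$ given the sample point, then
$$\E\big\|\E[u\mid T]\big\|^2\le A\nu,\qquad\E\|m_T\|^2\le A\nu .$$
\end{lemma}

\begin{proof}
Put $\chi(T)=\E[v^T/W(v)]$, so that $\Pr(T)=\chi(T)\mu(T)$. For $\chi(T)>0$ put $b_T=\E[u\,v^T/W(v)]/\chi(T)$. This equals $\E[u\mid T]$ whenever $\Pr(T)>0$.

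Let $F\ge0$ be nondecreasing and convex. By Jensen's inequality and $W\ge1$,
$$\chi(T)^2F(\|b_T\|^2)\le\E\big[v^Tv'^T F(\ip u{u'})\big].$$
Sum over $T$, and apply \eqref{eq:el}, Cauchy--Schwarz, \eqref{eq:dom} and \eqref{eq:mom2}. This gives
\begin{equation}\label{eq:F}
\sum_T\chi(T)^2F(\|b_T\|^2)\le c^{2\ell}\big(\E\,e_\ell(I)^2\big)^{1/2}\big(\E F(I)^2\big)^{1/2}\le e^{O(\nu)}\big(\E F(I)^2\big)^{1/2}.
\end{equation}
Repeat the argument with $u=\one_U$, and with the indicator of $T\subseteq U$ in place of $v^T/W(v)$. Since $m_T\le\E[\one_U\mid T\subseteq U]$, the same bound holds for $\sum_T\mu(T)^2F(\|m_T\|^2)$.

The choice $F=1$ bounds both $\sum\chi(T)^2$ and $\sum\mu(T)^2$ by $e^{O(\nu)}$. Next take $F(z)=(z-z_0)_+^2$ with $z_0\ge\nu/\alpha$. Cauchy--Schwarz, \eqref{eq:F} and \eqref{eq:mom} give
$$\sum_T\chi(T)\mu(T)\big(\|b_T\|^2-z_0\big)_+\le e^{O(\nu)}\big(24\alpha^{-4}e^{\nu-\alpha z_0}+M^4/N\big)^{1/4}.$$
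The same holds with $m_T$ in place of $b_T$. The right side is at most $1$ when $z_0$ is a large constant multiple of $\nu$ and $C$ is large.
\end{proof}

\subsection{The models}
Define scales by $\Gamma_1=1$ and $\Gamma_{i+1}=R^4\Gamma_i^2$, and put $\Gamma=\Gamma_{J+1}$. Note that $\ln\Gamma=O_J(\ln R)$.

We append random sets $T_1,T_2,\dots$ to the probability space, each with a nonrandom label in $[J]$. At any stage, let $\theta_i$ be the conditional expectation of $\theta$ given the sets with label $i$. Obtain $\hat\theta_i$ from $\theta_i$ by setting to zero all entries above $R^3\Gamma_i^2/t$. Put
$$\hat\theta=\frac1J\sum_{i=1}^J\hat\theta_i,\qquad v(s)=s\theta+(1-s)\hat\theta\quad(0\le s\le1).$$
The vectors $\theta_i/c$, $\hat\theta/c$ and $v(s)/c$ are dominated, and all entries of $\hat\theta$ are at most $\Gamma/t$.

For each $i$, split $m_T=m^{\rm lo}_{T,i}+m^{\rm mid}_{T,i}+m^{\rm hi}_{T,i}$. The three parts keep the entries in $[0,\Gamma_i/t]$, in $(\Gamma_i/t,\Gamma_{i+1}/t]$, and above $\Gamma_{i+1}/t$, respectively.

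The rule for appending is as follows. Suppose there are $s\in[0,1]$ and $i\in[J]$ such that a set $T$ drawn from $\gamma_{v(s)}$ satisfies
\begin{equation}\label{eq:viol}
\E\ip{\theta_i-\theta}{m^{\rm lo}_{T,i}}>\eta\nu .
\end{equation}
Then append this $T$ with label $i$, and recompute the models. If there are no such $s$ and $i$, stop.

A set $T$ can carry order $\nu\ln t$ bits of information about $U$. The next lemma shows that the norms of the models nevertheless pay no factor of $\ln t$. This is what allows the hypothesis $\ln N\ge C\nu\ln t$.

\begin{lemma}\label{lem:many}
At any stage at which at most $R\Gamma_i^2$ sets have label $i$,
$$\E\|\theta_i\|^2\le c^2R^2\Gamma_i^2\,\nu .$$
\end{lemma}

\begin{proof}
A sample point is a history $h=(\omega,T_1,T_2,\dots)$, where $\omega$ lies in the original space. Its probability is $P(h)=P(\omega)\prod_j\gamma_{v_j}(T_j)$. Here $v_j$ is a function of $(\omega,T_1,\dots,T_{j-1})$, and $v_j\le c\one_U+\Gamma/t$ entrywise. On initial segments of probability zero we set $v_j=0$.

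Let $\mathcal L$ be the set of indices with label $i$, let $n=|\mathcal L|$, and let $\tau=(T_j)_{j\in\mathcal L}$. We compare two laws on pairs of histories that have the same $\tau$.

Under the first law, $Q(h,h')=P(h)P(h')/P(\tau)$, the histories are conditionally independent given $\tau$. Define $X$ by $\E_QI=X\nu$, where again $I=|U\cap U'|$. Then
$$\E\|\theta_i\|^2\le c^2\,\E\big\|\E[\one_U\mid\tau]\big\|^2=c^2X\nu .$$

Under the second law, $Q_0$, the points $\omega,\omega'$ are independent, and the sets are generated in order. For $j\notin\mathcal L$, each history uses its own distribution, $\gamma_{v_j}$ or $\gamma_{v_j'}$. For $j\in\mathcal L$, a common set $T$ of size at most $\ell$ is drawn with probability $v_j^Tv_j'^T/Z_j$. The normalizer satisfies $Z_j\le e_\ell(\ip{v_j}{v_j'})$.

Since $W\ge1$, on the support of $Q$ we have
$$\frac{Q(h,h')}{Q_0(h,h')}\le\frac{\prod_{j\in\mathcal L}\mu(T_j)^2}{P(\tau)}\prod_{j\in\mathcal L}Z_j .$$
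By Jensen's inequality and Lemma~\ref{lem:one}, the logarithm of the first factor has $Q$-expectation at most $n\ln\sum_T\mu(T)^2=O(n\nu)$. For the other factors, note that
$$\ip{v_j}{v_j'}\le c^2I+c\Gamma(|U|+|U'|)/t+\Gamma^2\nu .$$
The $Q$-expectation of the right side is $O((X+\Gamma^2)\nu)$. So \eqref{eq:el} with $\beta=1/(X+\Gamma^2)$ gives $\E_Q\ln Z_j=O(\nu\ln(X+\Gamma^2))$. The relative entropy therefore satisfies
$$\mathrm{KL}(Q\|Q_0)=O\big(n\nu\ln(X+\Gamma^2)\big).$$

The variable $\tau$ takes at most $e^H$ values, where $H=3n\ell\ln t$. Put $z=(H+\nu)/\alpha$. For large $C$ we have $N\ge e^{H+\nu}M^2$. Use the standard inequality $\E_QF\le\mathrm{KL}(Q\|Q_0)+\ln\E_{Q_0}e^F$ together with \eqref{eq:mom}. It gives
$$\frac\alpha2\,\E_Q\min\{I,z\}\le\mathrm{KL}(Q\|Q_0)+O(\nu).$$
For the remaining part of $I$, apply Cauchy--Schwarz over the values of $\tau$, and then \eqref{eq:mom}:
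$$\E_Q(I-z)_+\le e^{H/2}\big(\E_{P\otimes P}(I-z)_+^2\big)^{1/2}\le\big(2\alpha^{-2}+e^HM^2/N\big)^{1/2}=O(1).$$
Altogether, $X=O((n+1)\ln(X+\Gamma^2))$.

As $n\le\Gamma$, this first gives $\ln(X+\Gamma^2)=O(\ln\Gamma)$. Substituting back, $X=O_J(R\Gamma_i^2\ln R)$, which is at most $R^2\Gamma_i^2$ for large $R$.
\end{proof}

We now show that no label is used $R\Gamma_i^2$ times, so that the process stops. Consider the potential
$$\Psi_i=\E\sum_a\theta_i(a)\ln\big(t\theta_i(a)\big)\ge-M/(et)\ge-\nu t .$$
Let $S=\E\|\theta\|_1=O(\nu t)$, and note that $\E\|\theta_i\|_1=S$ at every stage. Apply the inequality $z\ln(tz)\le z\ln Y+tz^2/Y$ with $Y=R^2\Gamma_i^2$. It shows that $\Psi_i\le O_J(\nu t\ln R)$ as long as Lemma~\ref{lem:many} applies.

Suppose that a step with label $i$ changes $\theta_i$ to $\theta_i^+$. The vector $m^{\rm lo}_{T,i}$ is a function of the appended set, so \eqref{eq:viol} holds with $\theta_i^+$ in place of $\theta$. Hence $\E\|\theta_i^+-\theta_i\|_1>\eta\nu t/\Gamma_i$. Regard $\theta_i^+/S$ and $\theta_i/S$ as probability densities on pairs (sample point, row). By Pinsker's inequality, the increase of $\Psi_i$ is
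$$\E\sum_a\theta_i^+(a)\ln\frac{\theta_i^+(a)}{\theta_i(a)}\ge\frac{(\eta\nu t/\Gamma_i)^2}{2S}=\Omega(\nu t/\Gamma_i^2).$$
Steps with other labels leave $\Psi_i$ unchanged. If label $i$ were used $R\Gamma_i^2$ times, we would get $R=O_J(\ln R)$. This is false for large $R$.

\subsection{Interpolation}
Take the final models. Fix $s\in[0,1]$, and draw $T$ from $\gamma_{v(s)}$. Since all the vectors involved are nonnegative,
$$\ip{\hat\theta_i-\theta}{m_T}\le\ip{\theta_i-\theta}{m^{\rm lo}_{T,i}}+\ip{\theta_i}{m^{\rm mid}_{T,i}}+\ip{\hat\theta_i}{m^{\rm hi}_{T,i}}.$$

The first term has expectation at most $\eta\nu$, because the process has stopped. The third term is at most
$$\frac{R^3\Gamma_i^2}t\cdot\frac t{\Gamma_{i+1}}\|m_T\|^2=\frac{\|m_T\|^2}R .$$
For the second term, condition on $T$ and apply Lemma~\ref{lem:one}. The vectors $m^{\rm mid}_{T,i}$, $i\in[J]$, have disjoint supports, so
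$$\sum_{i=1}^J\E\ip{\theta_i}{m^{\rm mid}_{T,i}}\le c\sqrt{A\nu}\sum_{i=1}^J\big(\E\|m^{\rm mid}_{T,i}\|^2\big)^{1/2}\le cA\nu\sqrt J .$$

The constant $A$ does not depend on $J$ or $R$. Averaging over $i$ therefore gives, for large $J$ and $R$,
$$\E\ip{\hat\theta-\theta}{m_T}\le\big(\eta+cA/\sqrt J+A/R\big)\nu\le3\eta\nu .$$
Integrating over $s$ and using \eqref{eq:grad}, we obtain
\begin{equation}\label{eq:interp}
\E\ln W(\theta)\ge\E\ln W(\hat\theta)-3\eta\nu .
\end{equation}

It remains to bound $W(\hat\theta)$. For any set $V$ and any $j\le\ell$, choosing the elements one at a time shows that
$$j!\sum_{T\subseteq V,\ |T|=j}\hat\theta^T\ge\big(\ip{\hat\theta}{\one_V}-\ell\Gamma/t\big)_+^j .$$
Average this over $V=U'$. By convexity, $W(\hat\theta)\ge e_\ell(u)$, where $u=(\ip{\hat\theta}r-\ell\Gamma/t)_+$.

Markov's inequality for a Poisson variable gives $e_\ell(u)\ge e^u(1-u/\ell)$. Use this for $u\le\ell/2$, and use $e_\ell\ge1$ otherwise. In both cases
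$$\ln e_\ell(u)\ge u-2(u+u^2)/\ell .$$
By \eqref{eq:dom} and \eqref{eq:mom2}, $\E u^2\le\E\ip{\hat\theta}{\one_{U'}}^2\le6c^2\nu^2/\alpha^2$. The choice of $K$ then gives $2\E(u+u^2)/\ell\le\eta\nu$. Also $\ell\Gamma/t\le\eta\nu$ for large $t$.

Finally, Lemma~\ref{lem:many} bounds the effect of truncation:
$$\E\ip{\hat\theta_i}r\ge\E\ip{\theta_i}{\hat r}-\frac ct\cdot\frac t{R^3\Gamma_i^2}\,\E\|\theta_i\|^2\ge\E\ip\theta{\hat r}-\frac{c^3\nu}R .$$
For large $R$ we conclude that $\E\ln W(\hat\theta)\ge\E\ip\theta{\hat r}-3\eta\nu$. With \eqref{eq:interp}, this proves Lemma~\ref{lem:poisson}. \qed

\section{Proof of Proposition \ref{prop:harris}}\label{app:harris}

We use two standard facts about independent random variables \cite{BLM}. Harris' inequality says that increasing events are positively correlated. The Efron--Stein inequality says that $\operatorname{Var}Z\le\sum_y\E(Z-Z_y)^2$ whenever $Z_y$ does not depend on coordinate $y$. The first moment estimate below follows \cite{MT,Ald,CGHL,BPS}.

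We may assume $N/t\to\infty$. Indeed, if $N\le t\sqrt{\ln t}$, replace $t$ by $\lfloor t/(\ln t)^{1/4}\rfloor$ and $\epsilon$ by $1/2$. The matrix remains type-2 disjunct, and the minimum in the statement is still $N$.

Put $\Lambda=\ln(t/\epsilon)$, and suppose that $M\le(1-\delta)\min\{N,t\Lambda/\lambda\}$ for a fixed $\delta\in(0,1)$. Form two independent random sets of columns. The set $S_1$ contains each column independently with probability $\rho=(1-\delta/2)t/N$. The set $S_2$ does so with probability $\delta t/(4N)$. Given its size, $S_1\cup S_2$ is uniform. So the Chernoff bound gives
\begin{equation}\label{eq:bad}
\Pr(S_1\cup S_2\text{ is bad})\le\epsilon+e^{-\Omega(t)}=(1+o(1))\epsilon .
\end{equation}

Call a row \emph{heavy} if it has more than $\Lambda^2N/t$ ones. Except with probability $Me^{-\Omega(\Lambda^2)}=o(\epsilon)$, every heavy row meets at least two members of $S_1$. Delete the heavy rows. The average column weight is now at most $3\Lambda^3$. Delete the columns of weight above $\Lambda^4$, which leaves $N'=(1-o(1))N$ columns.

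Let $d_a$ be the weight of row $a$ in the reduced matrix. Suppose that $m$ columns contain a row of weight one; then $m\le M$. Call the other $N'-m\ge\delta N/2$ columns \emph{targets}. Let $NZ$ be the number of targets $x$ that are covered by $S_1\setminus\{x\}$ in the reduced matrix.

By Harris' inequality and \eqref{eq:lambda},
\begin{align*}
\sum_{x\text{ target}}-\ln\Pr(x\text{ is covered})&\le\sum_{a:\,d_a\ge2}-d_a\ln\big(1-e^{-\rho(d_a-1)}\big)\\
&\le(M-m)\Big(\frac\lambda\rho+\ln\frac2\rho\Big).
\end{align*}
We have $(M-m)/(N'-m)\le M/N'$ and $\rho\to0$. So the average term on the left is eventually at most $(1-\delta/3)\Lambda$. By Jensen's inequality,
\begin{equation}\label{eq:EZ}
t\,\E Z\ge\tfrac\delta2\,e^{\delta\Lambda/3}\epsilon .
\end{equation}

Let $Z_y$ be the value of $Z$ when $y$ is removed from $S_1$. A column meets at most $\Lambda^6N/t$ others, so $0\le Z-Z_y\le\Lambda^6/t$. A covered target can be uncovered by at most $\Lambda^4$ different removals, so $\sum_y(Z-Z_y)\le\Lambda^4Z$. Hence $\operatorname{Var}Z\le\Lambda^{10}\E Z/t$.

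Put $Y=\delta tZ/4$. Given $S_1$, the set $S_2$ contains a covered target with probability at least $1-e^{-Y}\ge Y/(1+Y)$. By Cauchy--Schwarz,
$$\E\frac Y{1+Y}\ge\frac{(\E Y)^2}{\E Y+\E Y^2}\ge\frac{t\,\E Z}{t\,\E Z+4/\delta+\Lambda^{10}} .$$
By \eqref{eq:EZ}, the right side is at least $L\epsilon/(L\epsilon+1)$ for some $L\to\infty$. Since $\epsilon\le1/2$, this is at least $(2-o(1))\epsilon$.

If $S_2$ contains a covered target and every heavy row is met twice, then $S_1\cup S_2$ is bad in the original matrix. This contradicts \eqref{eq:bad}. \qed

\end{document}
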